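# Minimising Unserved Energy with Storage Units under Network Constraints and Recharging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a storage fleet can minimise unserved energy without foresight. This is known to be possible for independent units that only discharge. We let the deliverable power be limited by a time-varying flow network, or more generally by polymatroid constraints. For any convex family of such constraints, we prove that an optimal causal policy exists from every initial state if and only if one explicit inequality holds. The same inequality governs recharging and lossless cross-charging, provided that charging rates are not limiting. We construct the policy and give a formula for the energy left unserved. For arbitrary charging limits and efficiencies, where exact optimality fails, we give a causal policy that serves at least half of the energy served with perfect foresight. When availability varies, no larger fraction can be guaranteed.

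## I. Introduction

Storage supplies a growing share of the capacity on which power systems rely during shortages, and its contribution depends on how it is dispatched. An adequacy study that assumes perfect foresight may overstate this contribution, while one that uses a heuristic may understate it. The difficulty disappears if a causal policy minimises energy-not-served (ENS) in every scenario, because that policy also minimises expected ENS under every probabilistic model.

Evans, Tindemans and Angeli [1] proved that discharging devices in descending order of time-to-go is such a policy. Their theorem assumes that devices have independent power limits and never charge. They proposed a recharging rule without claiming its optimality, and left cross-charging and network constraints as future work. Cruise and Zachary [2] also proved the discharge result, and [3] traces the policy to work of Nash and Weber on reservoirs.

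Later work has relaxed these assumptions in particular cases. Zachary *et al.* [3] identify demand shapes for which cross-charging cannot help. For demand of both signs they give heuristics, with sufficient conditions for optimality, and [4] develops approximately optimal policies. Angeli, Dong and Strbac [5] treat devices with availability windows. Their optimal schedule needs foresight, and they show by a two-device example that this can be unavoidable. The time-to-go rule is meanwhile used in capacity accreditation [6], and was the best of five rules in a recent study with recharging [7]. To our knowledge, the constraints under which an optimal causal policy exists have not been characterised.

Our tools come from two other areas. Megiddo [8] and Fujishige [9] developed lexicographically optimal flows and polymatroid bases, and Hajek and Ogier [10] solved the related problem of draining a fixed network towards one destination. In online matching, where resources are never replenished, balancing policies attain the optimal ratio $1-1/e$ [11]–[13].

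This paper extends the main theorem of [1] as follows:

- We give a necessary and sufficient condition on a convex family of network constraints for a causal policy to minimise ENS in every scenario (Theorem V.1).
- Under this condition we construct an optimal policy and a formula for its ENS. Both cover recharging and lossless cross-charging when charging rates are not limiting.
- We reduce a fixed network with one delivery point to a derating of the devices, and find the exact interconnector size at which two areas cease to need foresight.
- With charging limits, we show that exact optimality holds only for fleets that act as a single store. We give a policy that serves half of the perfect-foresight optimum (Theorem VI.2), whereas the rule of [1] can approach one third.

## II. Problem Framework

An operator observes a reference, which is positive during a shortfall and negative during a surplus, together with the current state of the network. It knows which network states are possible, but has no forecast. Two cases motivate the model:

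1. An aggregator delivers power to one point through shared inverters, feeders or lines.
2. A system operator meets shortfalls in several areas joined by interconnectors.

Networks are described by a transport model, that is, by flow conservation and line limits. Discharge efficiencies may differ between devices, since we measure extractable energy as in [1].

In Sections III–V, charging power is drawn from a common point and may be directed to any device that is not full. A common charging efficiency can be absorbed into the surplus, and cross-charging, where allowed, is lossless. These assumptions play no role in discharge-only operation. Section VI treats charging limits and unequal efficiencies.

## III. Mathematical Formulation

### A. Problem description

Let $N=\{1,\dots,n\}$ be the set of devices. Device $i$ has capacity $\bar e_i>0$, energy $e_i(t)\in[0,\bar e_i]$ and net output $u_i(t)=-\dot e_i(t)$. We write $y(S)=\sum_{i\in S}y_i$, $S+i=S\cup\{i\}$ and $x^+=\max\{x,0\}$. For a set function $f$, let
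$$f(X\mid S)=f(X\cup S)-f(S).$$

A *mode* is a nondecreasing submodular function $f:2^N\to[0,\infty)$ with $f(\emptyset)=0$. In particular, $f(X\mid S)$ is nonincreasing in $S$. The value $f(S)$ is the greatest power that the devices in $S$ can deliver together.

The model of [1] has the single mode $f(S)=\bar p(S)$, where $\bar p_i>0$ is the rating of device $i$. In a transport network, $f(S)$ is the maximum flow from $S$ to the loads. This function is a mode, and an injection $u\ge0$ is deliverable exactly when $u(S)\le f(S)$ for all $S$ [8]. Outages and changes in local demand alter the mode.

Let $\mathcal M$ be a bounded set of modes. A *scenario* consists of a locally integrable reference $r(t)$ and a measurable path $f_t\in\mathcal M$. Surpluses are bounded, so we may fix $M>0$ with $f_t(N)+(-r(t))^+\le M$.

**Definition III.1.** A dispatch $u$ is *admissible* if it respects the energy bounds and, for almost all $t$,
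$$u(S)\le f_t(S)\quad\forall S\subseteq N,\qquad \min\{r,0\}\le u(N)\le r^+. \tag{1}$$
If cross-charging is prohibited, we also require $u\ge0$ when $r\ge0$, and $u\le0$ when $r<0$. The ENS up to time $T$ is
$$\Gamma_u(T)=\int_0^T\big(r-u(N)\big)^+dt .$$

We treat the two conventions together by setting
$$\ell_t(S)=\begin{cases}\min\{r(t)^+,f_t(S)\},&\text{without cross-charging},\\ f_t(S),&\text{with cross-charging}.\end{cases}$$
This function is nondecreasing and submodular, and every admissible dispatch satisfies $u(S)\le\ell_t(S)$.

A *policy* assigns an admissible dispatch to each scenario. It is *causal* if scenarios that agree on $[0,t]$ receive dispatches that agree on $[0,t]$. It is *optimal* if, for every scenario and every $T$, it minimises $\Gamma_u(T)$ over all admissible dispatches, including those chosen with foresight.

### B. Compatible modes and critical sets

**Definition III.2.** The family $\mathcal M$ is *compatible* if
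$$f(i\mid S)\,g(j\mid S)\ \ge\ f(j\mid S+i)\,g(i\mid S+j) \tag{2}$$
for all $f,g\in\mathcal M$, all $S\subset N$ and all distinct $i,j\notin S$.

To interpret (2), let $S$ run at full output and let $i$ and $j$ together add as much as they can. In mode $f$, the ratio $u_i/u_j$ can then range from $f(i\mid S+j)/f(j\mid S)$ to $f(i\mid S)/f(j\mid S+i)$. Compatibility requires the ranges for any two modes to overlap.

By submodularity, a single mode is always compatible. Since (2) is linear in each of $f$ and $g$, it extends from $\mathcal M$ to the closed convex cone $\mathcal K$ generated by $\mathcal M$.

There are finitely many pairs $(X,S)$, so we can fix a finite sum $\bar f$ of modes such that $\bar f(X\mid S)=0$ implies $g(X\mid S)=0$ for all $g\in\mathcal K$. Let $\mathcal G=\{\varepsilon\bar f+g:\varepsilon>0,\ g\in\mathcal K\}$.

**Definition III.3.** A set $S\subseteq N$ is *critical* at the state $e$ if there is a *witness* $g\in\mathcal G$ such that
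$$\begin{aligned}g(S\mid X)&\le e(S\setminus X)&&\text{for all }X\subseteq S,\\ g(Y\mid S)&>e(Y)&&\text{for all nonempty }Y\subseteq N\setminus S.\end{aligned} \tag{3}$$

The witness represents a possible future in which the devices in $S$ are limited by power, while the others run out of energy. In the model of [1], the critical sets are $\{i:e_i/\bar p_i\ge\tau\}$ for $\tau>0$. They therefore generalise the ordering by time-to-go.

**Lemma III.4.** *Let $e\ge0$ and $N_+=\{i:e_i>0\}$.*

*(a) A set that is critical at $e$ is critical at all sufficiently close states $e'\ge0$.*

*(b) If $S$ is critical at $e$, then $f(S\cap N_+)=f(S)$ for all $f\in\mathcal M$.*

*(c) Some critical set contains $N_+$.*

*(d) If $\mathcal M$ is compatible, the critical sets at $e$ form a chain under inclusion.*

All proofs are collected in the Appendix.

## IV. Dispatch under Compatible Modes

### A. Feedback policy

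Suppose that $\mathcal M$ is compatible. By Lemma III.4(d), the devices can be listed so that every critical set is an initial segment. We fix one such *priority order* for each state.

**Lemma IV.1.** *If $\mathcal K$ is generated by $m$ compatible modes, a priority order can be computed using at most $(2n-1)m$ submodular minimisations.*

**Algorithm 1** (sampling period $\Delta$). Perform steps 1 and 2 at each sample instant, and apply steps 3 and 4 until the next.

1. Find the priority order of the current state. Let $S_k$ consist of its first $k$ devices.
2. Let $A=\{i:e_i\ge M\Delta\}$. Let $j$ be the last device in the order with $\bar e_j-e_j\ge M\Delta$, if there is one.
3. Form the vector $w(t)$ that assigns $\ell_t(S_k\cap A)-\ell_t(S_{k-1}\cap A)$ to the $k$th device.
4. If $j$ exists, obtain $u$ from $w$ by subtracting $(w(N)-r)^+$ from component $j$. Otherwise, scale $w$ down to the total $\min\{w(N),r^+\}$.

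Step 3 is the greedy allocation of Edmonds [14], so $w\ge0$ and $w(S)\le\ell_t(S)$ for all $S$. Step 4 then gives (1). Without cross-charging, $w(N)\le r^+$, so the sign constraints hold too. Finally, $|u_i|\le M$, only members of $A$ discharge, and only $j$ charges. The algorithm is thus admissible and causal.

As is usual for discontinuous feedback [15], a *closed-loop trajectory* is a locally uniform limit of these sampled trajectories along a sequence $\Delta\to0$.

### B. Energy gap

Define $\delta_t(S)=r(t)-\ell_t(S)$ for $S\ne N$, and $\delta_t(N)=(r(t)-f_t(N))^+$. Let $\hat e^{\,0}=e(0)$, and $\hat e^{\,s}=\bar e$ for $s>0$.

**Definition IV.2.** The *energy gap* of a scenario is
$$\Phi(T)=\sup\sum_k\left[\int_{s_k}^{t_k}\delta_t(S_k)\,dt-\hat e^{\,s_k}(N\setminus S_k)\right], \tag{4}$$
taken over all finite, possibly empty, collections of times $0\le s_1<t_1\le s_2<t_2\le\dots\le T$ and sets $S_k\subseteq N$.

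Each term is the net energy that $S_k$ cannot supply during an interval, less the most that the other devices could hold at its start. This is a cut bound of the kind used for flows over time [16]. The following property ensures that it is attained.

**Definition IV.3.** An admissible dispatch is *tight* if, for almost all $t$ and every $S$ critical at $e(t)$:

- (T1) if some device outside $S$ is not full, then $u(S)=\ell_t(S)$ and $u(N)\le r$;
- (T2) if $S=N$, then $(r-u(N))^+=\delta_t(N)$.

**Lemma IV.4.** *Every admissible dispatch satisfies $\Gamma_u(T)\ge\Phi(T)$ for all $T$. Every tight dispatch satisfies $\Gamma_u(T)=\Phi(T)$ for all $T$.*

## V. Results on Energy Optimality

### A. Existence of an optimal causal policy

**Theorem V.1.** *The following statements hold both with and without cross-charging.*

*(a) Let $\mathcal M$ be compatible. For all capacities, initial states and scenarios, the dispatch $u^*$ along any closed-loop trajectory of Algorithm 1 is admissible and satisfies*
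$$\Gamma_{u^*}(T)=\Phi(T)\le\Gamma_{\tilde u}(T)$$
*for every $T$ and every admissible $\tilde u$. These trajectories can be selected to form a causal policy. The ENS of Algorithm 1 itself tends to $\Phi(T)$ as $\Delta\to0$.*

*(b) Let $\mathcal M$ be convex and not compatible. Then there are capacities, an initial state and two piecewise constant scenarios with $r\ge0$ such that every causal policy fails to minimise ENS in at least one of them.*

*Hence a convex family admits an optimal causal policy for all capacities and initial states if and only if it satisfies (2).*

Convexity in (b) supplies a mode in which the operator has a choice to make. Without it, a family might make only one device available at a time.

For independent devices with a convex set of possible rating vectors, (2) says that these vectors are all proportional. The obstruction found in [5] is therefore present under arbitrarily small non-proportional variations in rating.

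### B. Fixed networks

The *time-to-go rule* serves as much of each request as possible, in descending order of $e_i/\bar p_i$. It stores as much of each surplus as possible, in ascending order of $e_i/\bar p_i$. This is the combined policy of [1] without charging limits. The description of the critical sets after Definition III.3 shows that it is tight, so Lemma IV.4 gives the following.

**Corollary V.2.** *For independent devices without cross-charging or charging limits, the time-to-go rule minimises ENS from every initial state, for every signed reference and at every horizon.*

Theorem V.1 of [1] is the case $r\ge0$. The corollary also applies to a fleet with charging limits in any scenario in which the rule respects them.

Now let $\mathcal M=\{f\}$, with $f(\{i\})>0$ and $e_i(0)>0$ for all $i$. Fujishige [9] proved that there is a vector $p^*>0$, the lexicographically optimal base with weights $e(0)$, such that $p^*(S)\le f(S)$ for all $S$ and
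$$p^*(S)=f(S)\quad\text{whenever }S=\{i:e_i(0)\ge\tau p_i^*\},\ \tau\ge0. \tag{5}$$

**Corollary V.3.** *Suppose that cross-charging is prohibited, and that either $r\ge0$ or the fleet starts full. Then the time-to-go rule with ratings $p^*$ minimises ENS among all dispatches admissible for $f$.*

A fixed network can thus be replaced by a single derating of the devices, computed without knowing the reference. For $r\ge0$, the $E$-$p$ analysis and the discrete time algorithm of [1] then apply unchanged.

### C. Interconnected areas

Consider two areas joined by an interconnector of capacity $c>0$. Each has one discharge-only device whose rating is not limiting. The shortfalls $d_a(t)$, $a=1,2$, vary arbitrarily in $[0,D_a]$, where $D_a>0$.

**Corollary V.4.** *An optimal causal policy exists from every initial state if and only if*
$$c\ \ge\ \frac{D_1D_2}{D_1+D_2}.$$

For equal areas, an interconnector rated at half of the peak area shortfall removes the whole value of foresight, although it may still be congested.

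## VI. Discrete Time Policy for Limited Charging Rates

### A. Limits to exact optimality

Theorem V.1 does not extend to lossy cross-charging. Take two devices of unit rating and capacity, one full and one empty, and begin with a period of zero reference. A brief request of 2 can then be met only if energy has been transferred. A request of 1 for one time unit can be met only if none has been lost.

Charging limits are also an obstacle. For the rest of this section cross-charging is prohibited, as in [1].

**Theorem VI.1.** *Consider independent lossless devices, initially full, with ratings $\bar p_i$ and charging limits $q_i\in(0,\infty)$. A causal policy that is optimal for all signed references exists if and only if both $\bar e_i/\bar p_i$ and $q_i/\bar p_i$ are independent of $i$.*

Sufficiency is known, since such a fleet acts as a single store [4, Sec. 2]. Our contribution is necessity.

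### B. The best possible guarantee

We now allow general constraints. At each discrete step, the operator learns whether it is a discharging or a charging step, and observes a nonempty compact convex set $K\subset\mathbb R^n_+$. We assume that $0\le y'\le y\in K$ implies $y'\in K$. The operator removes or adds an energy vector $y\in K$, subject to the energy bounds. The *energy served* is the sum of $y(N)$ over discharging steps.

This covers any mode, compatible or not, through
$$K=\{y\ge0:y(S)\le\Delta\min\{r,f(S)\}\ \forall S\}.$$
It covers charging limits and unequal efficiencies $\eta_i$ through
$$K=\Big\{y:0\le y_i\le\eta_iq_i\Delta,\ \sum_i y_i/\eta_i\le-r\Delta\Big\}.$$

The *state-of-charge policy* chooses the feasible $y$ that minimises
$$\sum_i\frac{(e_i-y_i)^2}{\bar e_i}\ \text{ when discharging},\qquad \sum_i\frac{(\bar e_i-e_i-y_i)^2}{\bar e_i}\ \text{ when charging}. \tag{6}$$
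This is a two-sided form of the balancing rule of [12].

**Theorem VI.2.** *Let $E^*$ be the greatest energy that can be served with perfect foresight over a given finite sequence of steps.*

*(a) The policy (6) serves at least $E^*/2$ from a full fleet, and at least $E^*/2-\bar e(N)/4$ from any state.*

*(b) For every $\rho>1/2$ there is a fleet of identical lossless devices, with time-varying availability, for which no causal policy guarantees $\rho E^*-C$, whatever the constant $C$.*

## VII. Worked Examples

### A. A shared feeder

Two devices rated (3 kWh, 2 kW) share a 2 kW feeder. A third, rated (4 kWh, 2 kW), is connected directly. The request is 2 kW for 0.5 h and then 4 kW for 2 h.

The nameplate times-to-go are $(1.5,1.5,2)$ h. Using this order, the third device serves the first request, and later empties 0.5 h early. The ENS is 1 kWh. Corollary V.3 instead gives $p^*=(1,1,2)$ kW and times-to-go of $(3,3,2)$ h. The feeder is used first, and the ENS is zero.

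### B. Two areas

Let $D_1=D_2=100$ MW and $c=40$ MW, which is below the threshold of Corollary V.4. Each device holds 50 MWh. The first hour has shortfalls $(10,0)$ MW, of which device 1 supplies $w$ and device 2 supplies $10-w$.

| Shortfalls in the second hour (MW) | ENS (MWh) | Best $w$ |
|---|---|---|
| $(0,100)$ | $20-w$ | 10 |
| $(100,0)$ | $10+w$ | 0 |

With foresight the ENS is 10 MWh in either case. Any fixed $w$ gives at least 15 MWh in one of them.

### C. Time-to-go with charging limits

For an integer $k\ge2$, take three lossless devices with (capacity, rating) equal to $(1/k,k^2)$, $(1,k)$ and $(1,1)$. Charging limits equal ratings. Starting empty, repeat the following cycle:

1. a surplus of 1 for time 1;
2. a surplus of $\bar p(N)$ for time $1/k$;
3. $k$ repetitions of a request of 1 for time $1/k$, each followed by a surplus of $\bar p(N)$ for time $1/k^3$;
4. a request of $\bar p(N)$ for time 1, which empties the fleet.

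With foresight, one fills device 3 in stage 1 and the others in stage 2, and serves stage 3 from device 1. This serves $3+1/k$ per cycle.

Under the policy of [1], the time-to-go of device 3 cannot pass that of device 2 in stage 1, so device 3 gains at most $1/k$. It gains $1/k$ in stage 2, after which devices 1 and 2 are full and the fleet holds at most $1+3/k$.

In stage 3, devices 2 and 3 absorb at most $2/k$. Device 1 is used only once $e_2\le1/k^2$, so it delivers, and hence absorbs, at most $1/k^2$. The policy therefore serves at most $1+6/k$ per cycle. The ratio to the optimum is at most $1/3+O(1/k)$, while the long-run ratio of policy (6) is at least $1/2$.

## VIII. Conclusions and Future Work

For convex families of transport-network constraints, inequality (2) decides whether unserved energy can be minimised without foresight. It holds for every fixed network with one delivery point. It continues to suffice with recharging and lossless cross-charging when charging rates are not limiting. Under general constraints without cross-charging, the best causal guarantee is one half of the energy served with foresight.

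Two questions remain. The upper bound in Theorem VI.2(b) uses varying availability, so a larger fraction may be attainable with constant ratings. Also, meshed networks governed by Kirchhoff's voltage law need not give submodular constraints, and are not covered by Theorem V.1.

## Appendix

### A. Proof of Lemma III.4

**Lemma A.1.** *If $\mathcal M$ is compatible, there are no $g,g'\in\mathcal K$ and disjoint sets $A,B,C$ with*
$$g(A\mid C)<g'(A\mid B\cup C),\qquad g'(B\mid C)<g(B\mid A\cup C). \tag{A.1}$$

*Proof.* Suppose that (A.1) holds. Expand both sides of the first inequality by adding the elements of $A$ one at a time, in the same order. Some term gives $i\in A$ and a set $C'$, with $C\subseteq C'\subseteq(C\cup A)\setminus\{i\}$, such that $g(i\mid C')<g'(i\mid B\cup C')$. By submodularity,
$$g'(B\mid C')\le g'(B\mid C)<g(B\mid A\cup C)\le g(B\mid C'+i).$$
Hence (A.1) holds for $\{i\},B,C'$. The same step, with $(g,A)$ and $(g',B)$ exchanged, reduces $B$ to a singleton $\{j\}$. Multiplying the two resulting inequalities contradicts (2), which holds on $\mathcal K$. ∎

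(a) Scale the witness by a factor slightly below 1, so that the strict inequalities in (3) persist. Each remaining inequality is now strict or has left side zero. All of them therefore hold at nearby nonnegative states.

(b) Taking $X=S\cap N_+$ in (3) gives $g(S\mid X)=0$. Hence $\bar f(S\mid X)=0$, and the same holds for every mode.

(c) Let $S=\{i:\bar f(i\mid N_+)=0\}$. It contains $N_+$, and $\bar f(S)=\bar f(N_+)$ by submodularity. For $X\subseteq S$, either $X\supseteq N_+$ and $\bar f(S\mid X)=0$, or $e(S\setminus X)>0$. For nonempty $Y$ outside $S$, we have $\bar f(Y\mid S)>0=e(Y)$. Thus $\varepsilon\bar f$ is a witness for small $\varepsilon$.

(d) Suppose that $S$ and $S'$ are critical, with witnesses $g$ and $g'$, and that $A=S\setminus S'$ and $B=S'\setminus S$ are both nonempty. With $C=S\cap S'$, (3) gives
$$g(A\mid C)\le e(A)<g'(A\mid B\cup C),\qquad g'(B\mid C)\le e(B)<g(B\mid A\cup C). \tag{A.2}$$
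This contradicts Lemma A.1. ∎

### B. Proof of Lemma IV.1

We adapt the decomposition algorithm of [9] to several modes. Begin with the chain $\{\emptyset,N\}$. For consecutive members $L\subset U$ and a generator $f$ with $f(U\mid L)>0$, find the largest minimiser $S'$ of the submodular function
$$\varphi(X)=e(U\setminus L)f(X\mid L)-f(U\mid L)e(X\setminus L),\qquad L\subseteq X\subseteq U.$$
Note that $\varphi(L)=\varphi(U)=0$. If $\varphi(S')<0$, insert $S'$ into the chain. Stop when no insertion is possible. At most $2n-1$ pairs $(L,U)$ arise, and each is tested at most $m$ times.

List the devices block by block along the final chain. Within a block $U\setminus L$, put first those with $\bar f(i\mid L)=0$.

Let $S$ be critical with witness $g$. We show by induction that $S$ is comparable with each inserted set $S'$. This is clear unless $L\subseteq S\subseteq U$. In that case, suppose that the two sets are incomparable. Then $\varphi(S')\le\varphi(S\cap S')$ and $\varphi(S')<\varphi(S\cup S')$. Together with (3), these give (A.2) for $g'=\frac{e(U\setminus L)}{f(U\mid L)}f$, contradicting Lemma A.1.

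It remains to treat $L\subsetneq S\subsetneq U$, with $L$ and $U$ consecutive in the final chain. If $e(S\setminus L)>0$, then (3) gives
$$g(S\mid L)\,e(U\setminus S)<g(U\mid S)\,e(S\setminus L).$$
By linearity, some generator satisfies the same inequality. For that generator $\varphi(S)<0$, contrary to termination.

Hence $e(S\setminus L)=0$. By (3), $\bar f(i\mid L)=0$ for all $i\in S\setminus L$. For $i\notin S$ we have $g(i\mid L)\ge g(i\mid S)>0$, and so $\bar f(i\mid L)>0$. Thus $S$ is an initial segment. ∎

### C. Proof of Lemma IV.4

*Lower bound.* For any admissible dispatch and any $S$, with $Z=N\setminus S$,
$$(r-u(N))^++u(Z)\ge\delta_t(S). \tag{A.3}$$
For $S\ne N$ this follows from $u(S)\le\ell_t(S)$, and for $S=N$ from $u(N)\le f_t(N)$. The integral of $u(Z)$ over an interval starting at $s$ is at most $\hat e^{\,s}(Z)$. Integrating (A.3) over the intervals in (4) therefore gives $\Gamma_u\ge\Phi$.

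*Upper bound.* We separate the empty devices from the others, as in [1], [2], and follow this separation backwards in time.

We have $\Phi(0)=0$. Since $\delta_t\le r^+$, we also have $0\le\Phi(t)-\Phi(s)\le\int_s^tr^+$ for $s<t$, so $\Phi$ is continuous.

Let $u$ be tight, and suppose that $\Gamma_u-\Phi$ has a positive maximum on $[0,T]$. Let $t_1>0$ be the earliest maximiser. By Lemma III.4(c), there is a set $S$, critical at $e(t_1)$, whose complement $Z$ holds no energy at $t_1$. We will find $t_0<t_1$ with
$$\Gamma_u(t_1)-\Gamma_u(t_0)=\int_{t_0}^{t_1}\delta_t(S)\,dt-\hat e^{\,t_0}(Z). \tag{A.4}$$
By (4), the right side is at most $\Phi(t_1)-\Phi(t_0)$. Then $t_0$ is an earlier maximiser, which is the required contradiction.

If $S=N$, then $N$ is critical on some interval $[t_0,t_1]$ by Lemma III.4(a), and (T2) gives (A.4).

Otherwise, let $J$ be the set of times at which $S$ is critical and some device in $Z$ is not full. This set is relatively open in $[0,\infty)$ and contains $t_1$. Let
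$$t_0=\inf\{s\ge0:(s,t_1]\subseteq J\}<t_1.$$
By (T1), equality holds in (A.3) almost everywhere on $(t_0,t_1)$.

We claim that $S$ is also critical at $e(t_0)$. On $(t_0,t_1)$, set $h_t=f_t$ if $u(S)=f_t(S)$, and $h_t=0$ otherwise. Then, almost everywhere,
$$h_t(S\mid X)\le u(S\setminus X)\quad(X\subseteq S),\qquad h_t(Y\mid S)\ge u(Y)\quad(Y\subseteq Z). \tag{A.5}$$
In the first case, this follows from $u(X)\le f_t(X)$ and $u(S\cup Y)\le f_t(S\cup Y)$. In the second, (T1) implies that cross-charging is prohibited and $u(S)=r^+$. Then $u\ge0$ on $S$ and $u\le0$ on $Z$, which again gives (A.5).

Let $g$ be a witness for $S$ at $e(t_1)$. Since $e(t_0)=e(t_1)+\int_{t_0}^{t_1}u\,dt$, adding the integral of (A.5) to (3) shows that $g+\int_{t_0}^{t_1}h_t\,dt\in\mathcal G$ is a witness at $e(t_0)$. This proves the claim.

If $t_0>0$, then $t_0\notin J$, so every device in $Z$ is full at $t_0$. Thus, whether or not $t_0=0$, the energy in $Z$ at $t_0$ is $\hat e^{\,t_0}(Z)$. Integrating the equality in (A.3) gives (A.4). ∎

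### D. Proof of Theorem V.1

*Part (a).* The sampled trajectories start at $e(0)$ and are $M$-Lipschitz in each coordinate. They therefore lie in a compact metrisable space under locally uniform convergence. Along a convergent sequence, the dispatches converge weakly in $L^2$ on bounded intervals. For a fixed scenario the admissibility constraints are linear, so the limit $u^*$ is admissible.

We show that $u^*$ is tight. Suppose that $S$ is critical at the limit state $e(t^*)$, and that a device $j_0\notin S$ is not full there. By Lemma III.4(a) and uniform convergence, there is a neighbourhood of $t^*$ on which the following hold for all sufficiently small $\Delta$ in the sequence:

- $S$ is critical at the most recently sampled state;
- $A$ contains every device with $e_i(t^*)>0$;
- $j_0$ has headroom at least $M\Delta$ at that sampled state.

The device $j$ of step 2 then exists. It lies outside $S$, because $S$ is an initial segment and $j$ is no earlier than $j_0$. Using Lemma III.4(b), the sampled dispatch satisfies
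$$u(S)=w(S)=\ell_t(S\cap A)=\ell_t(S),\qquad u(N)=\min\{w(N),r\}\le r.$$
Both relations pass to the weak limit. Countably many such neighbourhoods cover the relevant times, which proves (T1).

If $N$ is critical at $e(t^*)$, the same argument gives $w(N)=\ell_t(N)$ near $t^*$. Either branch of step 4 then gives $u(N)=\min\{r,f_t(N)\}$ wherever $r\ge0$, and this also passes to the limit. Where $r<0$, both sides of (T2) vanish. Thus $u^*$ is tight, and Lemma IV.4 gives its optimality.

For admissible dispatches, $\Gamma_u(T)$ is the integral of $r-u(N)$ over $\{t\le T:r(t)\ge0\}$. It is therefore continuous under weak convergence. By compactness, the sampled ENS tends to $\Phi(T)$.

For causality, take $\Delta=1/k$, fix a free ultrafilter on the positive integers, and assign to each scenario the limit along this ultrafilter. That limit is a cluster point of the sequence, and hence a closed-loop trajectory. If two scenarios agree on $[0,t]$, then so do all their sampled trajectories, and so do the limits.

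*Part (b).* Suppose that (2) fails for $f,g,S,i,j$. Its right side is then positive, so we can choose $\lambda>0$ and initial energies $e_i,e_j$ with
$$f(i\mid S)<e_i<\lambda g(i\mid S+j),\qquad \lambda g(j\mid S)<e_j<f(j\mid S+i).$$
The mode $h=(f+g)/2\in\mathcal M$ has $h(i\mid S)>0$ and $h(j\mid S)>0$. Choose
$$0<\varepsilon\le\min\{h(i\mid S),\ h(j\mid S),\ e_i-f(i\mid S),\ e_j-\lambda g(j\mid S)\}.$$
Give the devices in $S$ enough energy that they cannot empty in what follows. Let those outside $S+i+j$ start empty, with total capacity at most $\varepsilon/2$.

Both scenarios begin with mode $h$ and reference $h(S)+\varepsilon$ for one time unit. The first continues with mode $f$ and reference $f(N)$ for one time unit. The second continues with mode $g$ and reference $g(N)$ for time $\lambda$. Afterwards the reference is zero.

In the first scenario, a dispatch with foresight can meet the opening request by drawing $h(S)$ from $S$ and $\varepsilon$ from $i$. It can then use the greedy allocation in the order $S,i,j$, with the output of $j$ reduced to $e_j$. In total it serves
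$$h(S)+\varepsilon+f(S+i)+e_j.$$

A causal policy has the same vector $W=\int_0^1u\,dt$ in both scenarios. In the first it serves at most $W(S+i)+f(S+i)+e_j$, so its ENS exceeds the minimum by at least $h(S)+\varepsilon-W(S+i)$. Symmetrically, its excess in the second is at least $h(S)+\varepsilon-W(S+j)$.

Now $W(S)\le h(S)$. Also $W(S+i+j)\le h(S)+3\varepsilon/2$, because $W(N)\le h(S)+\varepsilon$ and the remaining devices absorb at most $\varepsilon/2$. The two excesses therefore sum to at least
$$2h(S)+2\varepsilon-W(S)-W(S+i+j)\ \ge\ \varepsilon/2>0.\qquad∎$$

### E. Proof of Corollary V.3

If $r\ge0$, the capacities do not affect admissibility, so in both cases we may take $\bar e=e(0)$. Any dispatch admissible for the mode $S\mapsto p^*(S)$ is admissible for $f$. By Lemma IV.4 and the tightness of the time-to-go rule, it suffices to show that the gap (4) for $p^*$ is at most the gap for $f$.

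Consider a term of the gap for $p^*$, with interval $I$ and set $S\ne N$. It equals
$$\int_Ir\,dt-H(p^*(S))-\bar e(N\setminus S),\qquad H(y)=\int_I\min\{r^+,y\}\,dt.$$
The function $H$ is concave and nondecreasing. Let $\tau\ge0$ be its right derivative at $p^*(S)$, and let $S'=\{i:\bar e_i\ge\tau p_i^*\}$. Then
$$H(p^*(S'))-H(p^*(S))\le\tau\big(p^*(S')-p^*(S)\big)\le\bar e(S')-\bar e(S).$$
Replacing $S$ by $S'$ therefore does not decrease the term. This remains true if $S'=N$, since $\delta_t(N)\ge r-\ell_t(N)$. By (5), the terms for such sets $S'$, and for $N$, are the same for $p^*$ as for $f$. ∎

### F. Proof of Corollary V.4

The shortfalls $d$ give the reference $r=d_1+d_2$ and the mode
$$f_d(\{1\})=d_1+\min\{d_2,c\},\quad f_d(\{2\})=d_2+\min\{d_1,c\},\quad f_d(N)=d_1+d_2.$$
Condition (2) reads
$$f_d(\{1\})\,f_{d'}(\{2\})\ge(d_2-c)^+(d_1'-c)^+.$$
When the right side is positive, the left side equals $(d_1+c)(d_2'+c)$. The worst case is thus $d=(0,D_2)$ and $d'=(D_1,0)$. The condition becomes $c^2\ge(D_1-c)^+(D_2-c)^+$, which is equivalent to the stated inequality.

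Sufficiency follows from Theorem V.1(a). For necessity, repeat the proof of Theorem V.1(b) with $h=f_{(\varepsilon,0)}$ and sufficiently small $\varepsilon\le\min\{c,D_1\}$. This mode has $h(\{1\})=h(\{2\})=\varepsilon$, and every reference used equals $d_1+d_2$. ∎

### G. Proof of Theorem VI.1

If both ratios are common, proportional dispatch reproduces a single store, for which greedy operation is optimal [4].

Conversely, suppose that a causal policy is optimal. Request a small power $\varepsilon$ for one time unit. The policy must serve it, leaving headroom $w\ge0$ with $w(N)=\varepsilon$. With foresight, any such $w$ could be chosen.

First, continue with a surplus of $q(N)$ for time $\varepsilon/q(N)$, followed by a long request of $\bar p(N)$. With foresight the fleet can be completely refilled before this request. The policy must achieve the same, which forces $w=\varepsilon q/q(N)$.

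Second, let $\tau=\min_i\bar e_i/\bar p_i$, and suppose that some device has a longer duration. Continue instead with a request of $\bar p(N)$ for time $\tau$. For small $\varepsilon$, this can be met if the opening request was served by the longer device. The policy fails, because $w_i>0$ for every $i$. Hence all durations equal $\tau$.

Finally, continue instead with a request of $\bar p(N)$ for time $\tau-\varepsilon/\bar p(N)$. This can be met exactly when $w=\varepsilon\bar p/\bar p(N)$. Thus $q$ is proportional to $\bar p$. ∎

### H. Proof of Theorem VI.2

*Part (a).* Let $a_i=1-e_i/\bar e_i$ under policy (6). Let $\tilde e$ and $\tilde y$ be the state and action of any competing dispatch. Primes denote values after a step.

Since $K$ is closed under decreasing coordinates, the policy's discharge also minimises $\sum_i((e_i-y_i)^+)^2/\bar e_i$ over the whole of $K$. The analogous statement holds for charging. These objectives are differentiable, and their first-order conditions give
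$$(\mathbf 1-a')\cdot(\tilde y-y)\le0\ \text{ when discharging},\qquad a'\cdot(\tilde y-y)\le0\ \text{ when charging}. \tag{A.6}$$

Define
$$\Psi=\sum_i\big(a_i\tilde e_i+\tfrac12\bar e_ia_i^2\big)\ge0.$$
By convexity of the square,
$$\Psi'-\Psi\le a'\cdot(\tilde e'-\tilde e)+(a'-a)\cdot\tilde e+\sum_i\bar e_ia_i'(a_i'-a_i).$$

In a charging step, $\bar e_i(a_i'-a_i)=-y_i$. The middle term is nonpositive, so (A.6) gives $\Psi'-\Psi\le a'\cdot(\tilde y-y)\le0$.

In a discharging step, $\bar e_i(a_i'-a_i)=y_i$. The middle term is at most $y(N)$, so (A.6) gives
$$\Psi'-\Psi\le y(N)+a'\cdot(y-\tilde y)\le2y(N)-\tilde y(N).$$

Summing over steps, the competitor serves at most twice the energy served by the policy, plus the initial value of $\Psi$. That value is $\sum_i\bar e_i(a_i-a_i^2/2)$. It is at most $\bar e(N)/2$, and is zero for a full fleet.

*Part (b).* We apply the triangular construction of [11], [12] alternately to discharging and charging. Take $n$ full devices of unit capacity, and alternate discharging and charging phases of $n$ steps each. All devices are available at the start of a phase. At each step, $K$ allows a total of one unit of energy, divided among the available devices.

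After each step, one device is withdrawn for the rest of the phase. We withdraw the available device in which the given policy holds the most energy when discharging, and the least energy when charging.

With foresight, one can always use the device about to be withdrawn. This serves $n$ in every discharging phase and refills the fleet in every charging phase.

Now let a charging phase take the policy from state $\beta$ to state $\alpha$, and let the next discharging phase take it to $\beta'$. Fix $z\in(0,1)$ and put $k=|\{i:\alpha_i<z\}|$. During charging, devices are withdrawn at nondecreasing levels. If $k<n$, every device still available therefore holds at least $z$ after step $k+1$. Hence $\sum_i\min\{e_i,z\}$ can increase only during the first $k+1$ steps, and
$$\sum_i\big(\min\{\alpha_i,z\}-\min\{\beta_i,z\}\big)\le|\{i:\alpha_i<z\}|+1.$$
The symmetric argument for discharging gives
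$$\sum_i\big((\alpha_i-z)^+-(\beta_i'-z)^+\big)\le|\{i:\beta_i'>z\}|+1.$$

Integrate both inequalities over $z\in(0,1)$. With $Q(x)=\frac12\sum_ix_i^2$, we obtain
$$\alpha(N)-\beta(N)-Q(\alpha)+Q(\beta)\le n-\alpha(N)+1,\qquad Q(\alpha)-Q(\beta')\le\beta'(N)+1.$$
Adding them, and writing $R(x)=x(N)-Q(x)\in[0,n/2]$, gives
$$2\big(\alpha(N)-\beta'(N)\big)\le n+2+R(\beta)-R(\beta').$$

The left side is twice the energy served in the cycle. Over the first discharging phase and $m$ further cycles, the policy therefore serves at most $5n/4+m(n+2)/2$, while $E^*=(m+1)n$. Choosing $n$ with $1/2+1/n<\rho$ and letting $m\to\infty$ completes the proof. ∎
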